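# A Short Proof of Asymptotic Normality for Minimum Density Power Divergence Estimation of the Generalized Pareto Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Juárez and Schucany (2004) state that the *minimum density power divergence estimator* (MDPDE) for the generalized Pareto distribution (GPD) is consistent and asymptotically normal when $\alpha>0$ and the shape satisfies $\xi_0<(1+\alpha)/(2+\alpha)$. We give a short, self-contained proof for local minimizers of the divergence, over this whole range. The true density need not be a GPD, provided its support lies in that of the target GPD and the matrix $J$ in the sandwich formula exists and is nonsingular. Both conditions are automatic under the model. The proof rests on one pointwise inequality, which comes from the hazard function and the monotonicity of the density. Dominated convergence, the strong law and the central limit theorem do the rest. The printed statement needs two corrections. Off the model, the matrix $K$ must be computed under the true density. Also, the fitted end point must be allowed to fall below the sample maximum. Under the model, forbidding this is harmless for $\xi_0<1/2$ but rules out the normal limit for $\xi_0>1/2$.

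**Keywords:** Asymptotic normality, excesses over high thresholds, hazard function, M-estimation, parameter-dependent support.

## 1 Introduction

The MDPDE of Basu, Harris, Hjort, and Jones (1998) is a robust alternative to maximum likelihood, indexed by a constant $\alpha>0$. Juárez and Schucany (2004), JS in what follows, apply it to the GPD. Their Theorem 1 asserts consistency and asymptotic normality for shapes below $(1+\alpha)/(2+\alpha)$, and refers to the dissertation of Juárez (2003) for the proof. Juárez and Schucany (2006) derive general results for the MDPDE from Theorems 5.14 and 5.23 of van der Vaart (1998). Huet and Prosdocimi (2025) treat the generalized extreme value distribution by checking regularity conditions from the dissertation.

The difficulty is that the end point of the support moves with the parameter, and derivatives of the criterion can blow up there. Smith (1985) met this problem for maximum likelihood. Bücher and Segers (2017) point to a gap concerning uniformity in his argument, and use empirical processes in their own treatment.

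In this article we never bound derivatives over a neighborhood of the target. We expand at the target only. For observations far from the end point, relative to the size of the perturbation, the expansion is a geometric series. The remaining observations are handled in one line, because GPD densities with shape below one are decreasing. The resulting bound on the remainder is integrable and can simply be averaged over the sample.

Section 2 states the theorem and relates it to the statement in JS. Section 3 contains the whole proof, and Section 4 compares it with earlier arguments. Section 5 concludes. Two appendices deal with nondegeneracy and with the restriction on the end point. The proof in Section 3 uses neither of them.

## 2 Minimum Density Power Divergence Estimators

Let $X,X_1,X_2,\ldots$ be independent with density $g$ on $[0,\infty)$. Write $\mathrm E$ for expectation and $P_n\varphi=n^{-1}\sum_{j\le n}\varphi(X_j)$. For $\theta=(\xi,\beta)$ with $\beta>0$, put $\sigma_\theta(x)=\beta-\xi x$. The GPD has hazard function $1/\sigma_\theta$, so its density is

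$$
f_\theta(x)=\frac1{\sigma_\theta(x)}\exp\left\{-\int_0^x\frac{\mathrm dt}{\sigma_\theta(t)}\right\}\quad\text{if }\sigma_\theta(x)>0, \tag{1}
$$

and $f_\theta(x)=0$ otherwise. For $\xi\ne0$, (1) equals $\beta^{-1}(1-\xi x/\beta)^{1/\xi-1}$, and for $\xi=0$ it is the exponential density. If $\xi<1$, then $f_\theta(x)$ is nonincreasing in $x\geq 0$ and continuous in $\theta$.

Fix $\alpha>0$. For $\xi<(1+\alpha)/\alpha$ the MDPDE criterion is

$$
H_n(\theta)=c(\theta)-\Big(1+\frac1\alpha\Big)P_nf_\theta^\alpha,\qquad
c(\theta)=\int f_\theta^{1+\alpha}\,\mathrm dx=\frac1{\beta^\alpha(1+\alpha-\alpha\xi)}. \tag{2}
$$

Let $H$ be the same expression with $\mathrm E$ in place of $P_n$. The target parameter $\theta_0=(\xi_0,\beta_0)$ minimizes $H$. *Model conditions* means that $g=f_{\theta_0}$.

An MDPD estimator has to be understood as a local minimizer of $H_n$. There is no global minimizer, since $H_n\to-\infty$ when $1<\xi<(1+\alpha)/\alpha$ is fixed and $\beta\downarrow\xi\max_jX_j$.

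### 2.1 Asymptotic Distribution

Write $f=f_{\theta_0}$ and $\sigma=\sigma_{\theta_0}$. The end point of $f$ is $\omega=\beta_0/\xi_0$ if $\xi_0>0$, and $\omega=\infty$ otherwise. On $[0,\omega)$ let $S=\nabla_\theta\log f_\theta$ and $i=-\nabla_\theta^2\log f_\theta$, both evaluated at $\theta_0$. Let $i_\beta$ be the $(\beta,\beta)$ entry of $i$. With integrals taken over $[0,\omega)$, define $U=\int Sf^{1+\alpha}$ and

$$
J=\int SS^tf^{1+\alpha}+\int(i-\alpha SS^t)(g-f)f^\alpha,\qquad
K=\int SS^tf^{2\alpha}g-UU^t. \tag{3}
$$

**Theorem 1.** *Let $\alpha>0$, and let the target parameter satisfy $\xi_0<(1+\alpha)/(2+\alpha)$. Suppose that $J$ exists and is invertible, in the following sense.*

*(A) If $\xi_0>0$, then $X<\omega$ almost surely and $\int|i_\beta|f^\alpha g<\infty$.*

*(B) The matrix $J$, whose integrals converge absolutely under (A), is nonsingular.*

*For a sufficiently small fixed $r>0$, let $\hat\theta_n$ be a measurable minimizer of $H_n$ over $|\theta-\theta_0|\le r$. Then, almost surely, $\hat\theta_n\to\theta_0$ and $\hat\theta_n$ is a local minimizer of $H_n$ for all large $n$. Furthermore,*

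$$
\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(0,J^{-1}KJ^{-1}). \tag{4}
$$

Under model conditions, (A) and (B) always hold (Appendix I).

Conditions (A) and (B) spell out what the statement in JS presupposes. Their conditions (8)–(13) integrate $S$ and $i$ over the support of $g$, and these functions are undefined beyond $\omega$. Their limit involves $J^{-1}$, and the integral in (A) is one of those that make up $J$. Juárez and Schucany (2006) list its finiteness as a requirement for $J$ to exist. We make no other use of conditions (8)–(13) of JS.

Equation (2) of JS has $f^{1+2\alpha}$ where our $K$ has $f^{2\alpha}g$. The two agree under model conditions. For general $g$ the version in (3) is the correct one. It is the version that JS estimate by $\hat K_\alpha$, and the one given in Juárez and Schucany (2006).

### 2.2 The Restriction on the End Point

Criterion (2) is equation (1) of JS. When they specialize it to the GPD, they also impose

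$$
\xi\max_{j\le n}X_j<\beta,\qquad \xi\neq0. \tag{5}
$$

The criterion does not need this, because an observation beyond the fitted end point just contributes zero. The next result shows what (5) does. For $\xi_0>0$ put $p(t)=\Pr(X>\omega-t)$.

**Proposition 2.** *(a) Under the assumptions of Theorem 1, $\hat\theta_n$ satisfies (5) with probability tending to one in each of these cases:*

- *$\xi_0<0$;*
- *$\xi_0=0$ and $\Pr(X>x)=o(x^{-2})$ as $x\to\infty$;*
- *$\xi_0>0$ and $p(t)=o(t^2)$ as $t\downarrow0$.*

*(b) Let $0<\xi_0<1$ and let $g$ be any density. Suppose some estimators $\tilde\theta_n$ satisfy (5) with probability tending to one, and $\sqrt n(\tilde\theta_n-\theta_0)$ has a nonsingular normal limit. Then $p(t)=O(t^2)$ as $t\downarrow 0$, and (A) holds.*

The proof is in Appendix II. Under model conditions $p(t)=(t/\omega)^{1/\xi_0}$ for $t\le\omega$. So Theorem 1 also holds with the restriction (5) when $\xi_0<1/2$. For $1/2<\xi_0<(1+\alpha)/(2+\alpha)$, no estimator that obeys (5) can satisfy (4). Thus the full range claimed in JS can hold only for the unrestricted criterion (2), and that is what we prove.

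Part (b) also shows that (A) loses nothing: it is a consequence of the conclusion as printed in JS.

## 3 Proof of the Theorem

The letter $C$ denotes constants that depend only on $\alpha$ and $\theta_0$. Perturbations $h=(h_1,h_2)^t$ satisfy $|h|\le r_0=\frac12\min(\beta_0,1-\xi_0)$, so that $\theta_0+h$ has positive scale and shape below one.

### 3.1 A Weight and an Envelope

For $0\le x<\omega$ define

$$
v(x)=\frac{1+x}{\sigma(x)},\qquad
W(x)=\max_{t\le x}v(t)+\int_0^x\frac{v(t)}{\sigma(t)}\,\mathrm dt,\qquad
B(x)=\max_{t\le x}W^2(t)f^\alpha(t).
$$

The weight $W$ is continuous and increasing, with $W(0)=1/\beta_0$. Since $\sigma$ is linear, the following bounds are immediate.

| | $W(x)$ is at most | $f(x)$ is at most |
|---|---|---|
| $\xi_0<0$ | $C\log(2+x)$ | $C(1+x)^{1/\xi_0-1}$ |
| $\xi_0=0$ | $C(1+x)^2$ | $Ce^{-x/\beta_0}$ |
| $\xi_0>0$ | $C/\sigma(x)$ | $C\sigma(x)^{1/\xi_0-1}$ |

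We need three consequences:

$$
\int_0^\omega W^2f^{1+\alpha}<\infty,\qquad
\lim_{x\uparrow\omega}\sigma W^2f^{1+\alpha}=0,\qquad
\mathrm E\,B(X)<\infty. \tag{6}
$$

For $\xi_0\le0$ all three can be read from the table, and $B$ is in fact bounded.

For $\xi_0>0$ the first two hold because $(1+\alpha)(1/\xi_0-1)-2>-1$, which is exactly the hypothesis $\xi_0<(1+\alpha)/(2+\alpha)$. For the third, put $a=\alpha(1/\xi_0-1)$. The table gives $B\le C(1+\sigma^{a-2})$. Also $f^\alpha$ is bounded and proportional to $\sigma^a$, and

$$
i_\beta=\frac{1/\xi_0-1}{\sigma^2}-\frac1{\xi_0\beta_0^2}. \tag{7}
$$

Hence $B\le C(1+|i_\beta|f^\alpha)$, and (A) applies. The sign of $\xi_0$ plays no further role in the proof.

### 3.2 Expansion of the Criterion

**Lemma 3.** *On $[0,\omega)$ we have $|S|\le W$ and $\|i\|\le2W^2$. Moreover, the remainder*

$$
R_h=f_{\theta_0+h}^\alpha-f^\alpha\Big\{1+\alpha h^tS-\frac\alpha2h^t(i-\alpha SS^t)h\Big\}
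$$

*satisfies*

$$
|R_h|\le C|h|^2B\min(1,|h|W). \tag{8}
$$

*Proof.* Fix $x$ and put $\epsilon=|h|W(x)$. Write $\sigma_{\theta_0+h}=\sigma(1+u)$, where $u(t)=(h_2-h_1t)/\sigma(t)$. Then $u$ is linear in $h$ and $|u|\le|h|v$.

Suppose first that $\epsilon\le1/2$. Then $|u|\le\epsilon$ on $[0,x]$, and (1) gives

$$
\log\frac{f_{\theta_0+h}(x)}{f(x)}
=-\log\{1+u(x)\}+\int_0^x\frac{u}{1+u}\,\frac{\mathrm dt}{\sigma}
=\sum_{k\ge1}(-1)^k\left\{\frac{u(x)^k}{k}-\int_0^x\frac{u^k}{\sigma}\,\mathrm dt\right\}.
$$

The $k$th term is a homogeneous polynomial of degree $k$ in $h$. Its absolute value is at most

$$
\epsilon^{k-1}|h|\Big\{v(x)+\int_0^x\frac v\sigma\,\mathrm dt\Big\}\le\epsilon^k.
$$

The first two terms are therefore the Taylor terms $h^tS$ and $-\frac12h^tih$, and the bounds on $S$ and $i$ follow. The other terms total at most $2\epsilon^3$ in absolute value, and the whole sum at most $2\epsilon\le1$. Multiplying by $\alpha$ and exponentiating, we get

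$$
|R_h(x)|\le C\epsilon^3f^\alpha(x)\le C|h|^2B(x)\,\epsilon
\qquad\text{and}\qquad f_{\theta_0+h}(x)\le e\,f(x). \tag{9}
$$

Now suppose that $\epsilon>1/2$. Since $|h|W(0)\le1/2$, there is a point $z<x$ with $|h|W(z)=1/2$. The density $f_{\theta_0+h}$ is nonincreasing, so (9), applied at $z$, yields

$$
f_{\theta_0+h}^\alpha(x)\le f_{\theta_0+h}^\alpha(z)\le e^\alpha f^\alpha(z)=4e^\alpha|h|^2W^2(z)f^\alpha(z)\le4e^\alpha|h|^2B(x).
$$

The other terms of $R_h(x)$ are bounded by $C(1+\epsilon+\epsilon^2)f^\alpha(x)\le C\epsilon^2f^\alpha(x)\le C|h|^2B(x)$. This proves (8). ∎

By Lemma 3 and (6), all the integrals in (3) converge absolutely. In particular, $|Sf^\alpha|^2\le CB$ has finite expectation.

The function $c$ is explicit and smooth. We only have to recognize its derivatives as the integrals that appear in $U$ and $J$.

**Lemma 4.** *We have $\nabla c(\theta_0)=(1+\alpha)U$ and $\nabla^2c(\theta_0)=(1+\alpha)A$, where $A=\int\{(1+\alpha)SS^t-i\}f^{1+\alpha}$.*

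*Proof.* By (1), the $x$-derivative of $\sigma_\theta f_\theta^{1+\alpha}$ is $-(1+\alpha-\alpha\xi)f_\theta^{1+\alpha}$. So for fixed $x<\omega$ and $\theta$ near $\theta_0$,

$$
c(\theta)=\int_0^xf_\theta^{1+\alpha}(t)\,\mathrm dt+\frac{\sigma_\theta(x)f_\theta^{1+\alpha}(x)}{1+\alpha-\alpha\xi}.
$$

Differentiate once or twice at $\theta_0$. This may be done under the integral sign, since the integrand is smooth and $[0,x]$ is compact. By Lemma 3, the differentiated integrands are bounded by $CW^2f^{1+\alpha}$. Since $|\nabla_\theta\sigma_\theta(x)|\le1+x\le\sigma(x)W(x)$, the derivatives of the last term are bounded by $C\sigma W^2f^{1+\alpha}$. Let $x\uparrow\omega$ and use (6). ∎

Now put

$$
Z_n=P_n(Sf^\alpha)-U,\qquad J_n=A+P_n\{(i-\alpha SS^t)f^\alpha\},
$$

and note that $\mathrm EJ_n=J$. Inserting Lemmas 3 and 4 into (2) gives

$$
\frac{H_n(\theta_0+h)-H_n(\theta_0)}{1+\alpha}=-h^tZ_n+\frac12h^tJh+\rho_n(h), \tag{10}
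$$

where, for $|h|\le s\le r_0$,

$$
|\rho_n(h)|\le|h|^2\eta_n(s),\qquad
\eta_n(s)=\tfrac12\|J_n-J\|+Cs+C\,P_n\{B\min(1,sW)\}.
$$

The term $Cs$ accounts for the Taylor remainder of $c$. For each $s$, the strong law gives

$$
\eta_n(s)\to\eta(s)=Cs+C\,\mathrm E\{B\min(1,sW)\}\quad\text{almost surely}.
$$

By dominated convergence, $\eta(s)\to0$ as $s\downarrow0$.

### 3.3 The Minimizer

Expansion (10) also holds for $H$, with $\mathrm EZ_n$ in place of $Z_n$ and $\eta$ in place of $\eta_n$. Because $\theta_0$ minimizes $H$, it follows that $\mathrm EZ_n=0$ and that $J$ is positive semidefinite. By (B), its smallest eigenvalue $\lambda$ is positive. Since $\mathrm E(Sf^\alpha)=U$, the covariance matrix of $Sf^\alpha$ is $K$. Hence

$$
Z_n\to0\ \text{ almost surely},\qquad \sqrt nZ_n\rightsquigarrow N(0,K). \tag{11}
$$

Fix any $r\le r_0$ with $\eta(r)<\lambda/4$. The function $H_n$ is continuous on the ball $|\theta-\theta_0|\le r$, so it has a measurable minimizer $\hat\theta_n=\theta_0+\hat h_n$ there, for instance the lexicographically first one. We work on the event of probability one on which $Z_n\to0$ and $\eta_n(s)\to\eta(s)$ for every $s=r/k$, $k=1,2,\ldots$

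First compare $\hat h_n$ with $0$. For large $n$, (10) gives $0\ge-|\hat h_n||Z_n|+(\lambda/4)|\hat h_n|^2$, so

$$
|\hat h_n|\le4|Z_n|/\lambda\to0.
$$

This proves consistency. It also shows that $\hat\theta_n$ is eventually interior to the ball, and hence a local minimizer.

Next compare $\hat h_n$ with $h_n^*=J^{-1}Z_n$, which satisfies $|h_n^*|\le|Z_n|/\lambda$. Up to a term free of $h$, the quadratic in (10) equals $\frac12(h-h_n^*)^tJ(h-h_n^*)$. For each $k$, both points eventually have norm at most $r/k$. Then $H_n(\theta_0+\hat h_n)\le H_n(\theta_0+h_n^*)$ implies

$$
\frac\lambda2|\hat h_n-h_n^*|^2\le\rho_n(h_n^*)-\rho_n(\hat h_n)\le\frac{17}{\lambda^2}|Z_n|^2\,\eta_n(r/k).
$$

Letting $n\to\infty$ and then $k\to\infty$, we obtain

$$
\hat\theta_n-\theta_0=J^{-1}Z_n+o(|Z_n|)\quad\text{almost surely}. \tag{12}
$$

Now (4) follows from (11) and Slutsky's lemma. ∎

## 4 Comparison to Other Proofs

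We have not seen the dissertation of Juárez (2003). Huet and Prosdocimi (2025) describe the method as a verification of conditions on the score and information functions, from its Corollary A.3.4. The closest published argument that we know is that of Juárez and Schucany (2006). It obtains consistency from Wald's theorem. It then obtains normality from Theorem 5.23 of van der Vaart (1998), whose proof uses maximal inequalities for empirical processes.

That theorem requires the criterion to be Lipschitz in $\theta$ on a fixed neighborhood of $\theta_0$. For the GPD this fails once $\xi_0>\alpha/(1+\alpha)$, which is $1/11$ for the value $\alpha=0.1$ used in JS. Indeed, for $x$ near $\omega$ the neighborhood contains parameters at which $\sigma_\theta(x)=0$, and there $f_\theta^\alpha(x)$ vanishes like a power of $\sigma_\theta(x)$ smaller than one.

Inequality (8) takes the place of the Lipschitz condition, the maximal inequalities and the separate consistency theorem. It also removes the need to estimate the entries of $S$ and $i$ one by one, or to deal with their removable singularities at $\xi=0$.

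Several ingredients are not new. The two comparisons in Section 3.3 are a standard device; see Pollard (1985) and the proof of Theorem 5.23 in van der Vaart (1998). Hjort and Pollard (1993) also work from a quadratic expansion at the target alone, and get uniformity from convexity. Bücher and Segers (2017) split the sample space according to the size of the perturbation. They discard the part near the end point, under a condition like that of Proposition 2(a). The hazard formula (1) is classical. What we have not seen elsewhere is the weight $W$, together with the use of monotonicity to bound the part near the end point instead of discarding it.

## 5 Concluding Remarks

For $\alpha>0$ and $\xi_0<(1+\alpha)/(2+\alpha)$, under (A) and (B), a single expansion gives existence of a local minimizer, strong consistency, the almost sure linearization (12) and the normal limit. Negative, zero and positive shapes are covered together, with or without model conditions.

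When the MDPDE is computed for short-tailed data, observations beyond the fitted end point should be given density zero, and (5) should not be imposed. For the estimator restricted by (5), Proposition 2 leaves some cases undecided, among them the single value $\xi_0=1/2$ under model conditions. Theorem 1 covers that value for criterion (2).

## Appendix I: Nondegeneracy and Model Conditions

Suppose that $b^tSf^\alpha$ is constant on a subset of $(0,\omega)$ of positive Lebesgue measure, for some $b=(b_1,b_2)^t$. We show that $b=0$. By analyticity, $b^tS$ is a multiple of $f^{-\alpha}$ on all of $(0,\omega)$.

If $\xi_0\neq0$, then $f^{-\alpha}$ is a multiple of $\sigma^{-a}$, with $a=\alpha(1/\xi_0-1)\ne0$. The score $S_\xi$ is $-\xi_0^{-2}\log\sigma$ plus a linear combination of $1$ and $1/\sigma$, while

$$
S_\beta=-\frac1{\xi_0\beta_0}+\frac{1/\xi_0-1}{\sigma}.
$$

The logarithm is not a linear combination of powers of $\sigma$, so $b_1=0$. A nonzero constant is not a linear combination of $\sigma^{-1}$ and $\sigma^{-a}$, so $b_2=0$.

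If $\xi_0=0$, put $y=x/\beta_0$. Then $S_\xi=y-y^2/2$, $S_\beta=(y-1)/\beta_0$, and $f^{-\alpha}$ is a multiple of $e^{\alpha y}$. Again $b=0$.

Consequently $K$ is positive definite under the assumptions of Theorem 1, and so the limit in (4) is nonsingular.

Now let $g=f$ and $\xi_0<(1+\alpha)/(2+\alpha)$. Condition (A) follows from $\|i\|\le2W^2$ and the first part of (6), neither of which uses (A). Also $J=\int SS^tf^{1+\alpha}$, which is positive definite by the argument above. So (B) holds.

## Appendix II: Proof of Proposition 2

(a) In each of the three cases, $\Pr\{v(X)>s\}=o(s^{-2})$ as $s\to\infty$. A union bound gives $\max_{j\le n}v(X_j)=o_p(\sqrt n)$. Since $\hat h_n=O_p(n^{-1/2})$, with probability tending to one we have

$$
\sigma_{\hat\theta_n}(X_j)\ge\sigma(X_j)\{1-|\hat h_n|v(X_j)\}>0\qquad\text{for all }j\le n.
$$

This is the first part of (5). The second holds because the limit in (4) is nonsingular, so that $\Pr(\hat\xi_n=0)\to0$.

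(b) Let $\tilde\omega_n=\tilde\beta_n/\tilde\xi_n$. By the delta method, $\sqrt n(\tilde\omega_n-\omega)$ converges in distribution to a nondegenerate normal variable $Y$. With probability tending to one, $\tilde\xi_n>0$ and $\max_jX_j<\tilde\omega_n$. Therefore

$$
\liminf_n\{1-p(n^{-1/2})\}^n=\liminf_n\Pr\Big(\max_{j\le n}X_j\le\omega-n^{-1/2}\Big)\ge\Pr(Y\le-1)>0.
$$

Thus $np(n^{-1/2})$ is bounded. As $p$ is monotone, $p(t)=O(t^2)$. It follows that $X<\omega$ almost surely and that $\mathrm E(\omega-X)^{-q}<\infty$ for every $q<2$. Since $a=\alpha(1/\xi_0-1)>0$, we may take $q=2-a$. By (7), this gives (A). ∎
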